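\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[noend]{algorithmic}
\usepackage[shortlabels]{enumitem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\title{Optimal Sequential Two-Sample Mean Testing\\ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a sequential test for equality of the means of two bounded distributions on $\R^d$ with unknown covariances. It has three properties. (a)~It spends $O(d)$ time per sample, stores two vectors, and has non-asymptotic level $\alpha$. (b)~If the difference of the two streams has mean $\delta$ and covariance $\Sigma$, its expected stopping time is at most an absolute constant times
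$\|\Sigma\|_F\sqrt\ell/\|\delta\|^2+\ell\,\delta^\top\Sigma\delta/\|\delta\|^4+\ell/\|\delta\|$,
where $\ell$ is $\ln(1/\alpha)$ plus an iterated logarithm. (c)~Among tests with unlimited computation it is minimax optimal for every covariance spectrum, up to constants and the iterated logarithm, and that logarithm is necessary for weak signals. The bound improves on that of Balsubramani and Ramdas, and on later betting and confidence-sphere guarantees by a factor of up to about $\sqrt d$. We also prove that no test supermartingale for this null can match it: on some problems every such test needs order $d^{2/3}$ samples, while ours needs $O(\sqrt d\ln\ln d)$.
\end{abstract}

\section{Introduction}

Two streams of i.i.d.\ vectors arrive, and we must decide whether their means differ, knowing only a bound on their norms. A sequential test for this problem should rarely raise a false alarm, should do little work per sample, and should stop as early as the unknown difficulty of the problem allows. This paper asks whether the last two goals conflict.

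Let $\delta$ and $\Sigma$ be the mean and covariance of the difference between the streams. Let $\alpha$ be the permitted type I error, and put
\begin{equation}\label{eq:ell}
\ell=\ln\frac1\alpha+\ln\ln\frac{e^e}{\|\delta\|}.
\end{equation}
Balsubramani and Ramdas \cite{BR} built a test with $O(d)$ time and memory from a finite-time law of the iterated logarithm (LIL). Their stopping time theorem gives the order
\begin{equation}\label{eq:BR}
\frac{\|\Sigma\|_F^2+\delta^\top\Sigma\delta}{\|\delta\|^4}\,\ell+\frac{\ell}{\|\delta\|^2}.
\end{equation}
(They treat the iterated logarithm as a constant and drop the last term, which comes from the additive part of their threshold.) This matches one particular linear-time batch test.

Tests based on betting \cite{SR} and on confidence spheres \cite{CWR,MR} have since lowered the power of $\|\delta\|$ from four to two. Their guarantees contain the term $\tr\Sigma/\|\delta\|^2$, which is the cost of \emph{estimating} $\delta$. From batch theory \cite{Baraud,BF} one expects \emph{detecting} $\delta$ to cost only $\|\Sigma\|_F/\|\delta\|^2$, which can be $\sqrt d$ times less.

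We attain the detection rate sequentially, within the computational budget of \cite{BR}. Our results are as follows.
\begin{enumerate}[(A)]
\item A level-$\alpha$ test with $O(d)$ time per sample and $O(d)$ memory has a stopping time $\tau$ with
\begin{equation}\label{eq:ours}
\E\tau\le K\left[\frac{\|\Sigma\|_F}{\|\delta\|^2}\sqrt\ell+\left(\frac{\delta^\top\Sigma\delta}{\|\delta\|^4}+\frac1{\|\delta\|}\right)\ell\right]
\end{equation}
under every alternative. Theorem~\ref{thm:main} gives a sharper form.
\item This is minimax optimal for every covariance spectrum, in the sense of Theorem~\ref{thm:minimax}. For small $\alpha$, the test is also within an absolute constant of the best test for each individual alternative (Theorem~\ref{thm:instance}).
\item Every test that thresholds a test supermartingale is polynomially slower on some alternatives (Theorem~\ref{thm:betting}).
\end{enumerate}
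Throughout, $K$ and $c$ denote positive absolute constants that may change from line to line.

Section~\ref{sec:coins} compares the rates on an example. Section~\ref{sec:test} presents the test, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:ext} some extensions. The appendices contain the proofs.

\section{Detecting the Biases of Many Coins}\label{sec:coins}

We observe independent samples $X_1,X_2,\ldots\sim P$ and $Y_1,Y_2,\ldots\sim Q$, one pair at a time. Here $P$ and $Q$ are arbitrary distributions on the ball of radius $1/2$ in $\R^d$, with means $\mu_1,\mu_2$, and we test
\[
H_0:\mu_1=\mu_2\qquad\text{vs.}\qquad H_1:\mu_1\ne\mu_2 .
\]
A \emph{level-$\alpha$ test} is a possibly randomized stopping time $\tau$, the time of rejection, such that $\PP(\tau<\infty)\le\alpha$ for every pair $(P,Q)$ in $H_0$.

As an example, fix $\eps\in(0,1/2)$ and $\sigma\in\{\pm1\}^d$. Let $Y=0$, and let $X$ have independent coordinates $\pm1/(2\sqrt d)$, the $i$th being positive with probability $\frac12+\eps\sigma_i$. Call this alternative $H_1(\eps,\sigma)$. It has $\|\delta\|=\eps$ and $\Sigma=(1-4\eps^2)I/(4d)$. Tests must still be valid on all of $H_0$. For fixed $\alpha$, ignoring logarithms, the expected stopping times compare as follows.
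\begin{center}
\begin{tabular}{lcc}
 & general $\eps$ & $\eps=d^{-1/2}$\\ \hline
Guarantee of \cite{BR} & $d^{-1}\eps^{-4}+\eps^{-2}$ & $d$\\
Guarantees of \cite{SR,MR} & $\eps^{-2}$ & $d$\\
Lower bound for all betting tests (Theorem~\ref{thm:betting}) & $\eps^{-4/3}$ & $d^{2/3}$\\
Our test, and lower bound for all tests & $d^{-1/2}\eps^{-2}+\eps^{-1}$ & $d^{1/2}$
\end{tabular}
\end{center}

\subsection{A Barrier for Betting}

A \emph{betting test} is $\tau=\inf\{t:\mathcal K_t\ge1/\alpha\}$, where $\mathcal K_t\ge0$ is a function of the first $t$ pairs, $\mathcal K_0=1$, and $(\mathcal K_t)$ is a supermartingale in the filtration of the data under every member of $H_0$. More generally, a test is \emph{conditionally valid} if $\PP(\tau<\infty)\le\alpha$ for every process in the ball with $\E[X_t-Y_t\mid\text{past}]=0$.

\begin{thm}\label{thm:betting}
Let $\alpha<1/2$. For every $d$ and $\eps\in(0,1/2)$, every betting test and every conditionally valid test satisfies
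\[
\max_\sigma\E_{H_1(\eps,\sigma)}\tau\ \ge\ \frac18\Big(\ln\frac1{2\alpha}\Big)^{2/3}\eps^{-4/3}.
\]
\end{thm}

\subsection{Discussion}

To reach the last row of the table, a test must use the fact that the distribution does not change over time. We describe our design informally.

Write $Z_t=X_t-Y_t$. The test of \cite{BR} sums the inner products $\ip{Z_{2i-1}}{Z_{2i}}$. At the same cost one can sum $\ip{Z_1+\dots+Z_{t-1}}{Z_t}$, which uses all pairs. After $n$ steps this has mean about $n^2\|\delta\|^2$ and null standard deviation about $n\|\Sigma\|_F$, which suggests the desired rate.

Two things obstruct a finite-sample threshold. The increments have too wide a range, and large eigenvalues of $\Sigma$ give the sum chi-squared tails. We deal with the range by clipping the increments, and with the large eigenvalues by feeding the increments back into the running sum. Clipping creates a bias under $H_0$. That bias can be controlled through $\|\Sigma\|_F$ alone, and since the data are i.i.d., $\|\Sigma\|_F$ can be estimated beforehand.

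\section{Two-Sample Mean Testing}\label{sec:test}

Let $\Sigma_1,\Sigma_2$ be the covariances of $P,Q$, and set
\[
\delta=\mu_1-\mu_2,\qquad\Sigma=\Sigma_1+\Sigma_2,\qquad F=\|\Sigma\|_F,\qquad M=\E ZZ^\top=\Sigma+\delta\delta^\top .
\]
(Our $\Sigma$ is twice that of \cite{BR}.) This section uses only that the $Z_t$ are i.i.d.\ with $\|Z_t\|\le1$.

\subsection{A Linear-Time Sequential Test}

Given a step size $\eta\in(0,1]$, start from $w_0=0$ and $T_0=0$, and iterate
\begin{equation}\label{eq:walk}
\begin{aligned}
x_t&=\ip{w_{t-1}}{Z_t}, & h_t&=\max\{-1,\min\{1,x_t\}\},\\
w_t&=w_{t-1}+\eta(1-h_t)Z_t,\qquad & T_t&=T_{t-1}+h_t .
\end{aligned}
\end{equation}
The update of $w_t$ is a clipped least-mean-squares rule \cite{WH} for predicting the constant $1$ from $Z_t$. The test statistic is the walk $T_t$. Its analysis involves a variance process and a deterministic drift,
\[
V_m=\sum_{t=1}^m w_{t-1}^\top Mw_{t-1},\qquad
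G_m=\eta\sum_{i=0}^{m-1}\sum_{j=0}^{i-1}\delta^\top(I-\eta M)^j\delta .
\]
Under $H_0$ the drift vanishes. Under $H_1$ it grows with a ridge-regularized Mahalanobis distance, although the algorithm never forms a matrix.

\begin{lem}\label{lem:drift}
We have $G_1=0$ and $0\le G_{m+1}-G_m\le1$. For $m\ge2$,
\[
G_m\ge\frac m4\min\Big\{1,\ \delta^\top\Big(\Sigma+\frac2{\eta m}I\Big)^{-1}\delta\Big\}.
\]
\end{lem}

The next inequality controls both types of error. It does not involve $d$ or $\tr\Sigma$, and it allows $\|w_t\|$ to be large.

\begin{thm}[Uniform Concentration of the Clipped Walk]\label{thm:walk}
Let $L\ge1$, and suppose that $\eta\le1/(2^{14}L)$, $\eta mF\le\sqrt L$ and $G_m\le501L$.
\begin{enumerate}[(i)]
\item With probability at least $1-e^{-L}$, $\ V_m\le\frac32G_m+100L$.
\item If $\delta=0$, then with probability at least $1-2e^{-L}$, $\ T_t\le45L$ for all $t\le m$.
\item With probability at least $1-2e^{-L}$, $\ T_m\ge\frac14G_m-78L$.
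\end{enumerate}
\end{thm}

The step size should be about as large as the theorem allows, but $F$ is unknown. We therefore choose $\eta$ from a \emph{pilot} sample. For positive integers $p$ and $L$, put $J=512L$ and cut $n=4pJ$ samples into $2J$ blocks of length $2p$. Let $S_j$ be the sum of $(-1)^tZ_t/2$ over block $j$, and set
\begin{equation}\label{eq:pilot}
\bar W=\frac1J\sum_{j=1}^J|\ip{S_{2j-1}}{S_{2j}}|^{1/2},\qquad
\frac1\eta=2^{14}L+2^{20}\sqrt L\,\bar W^2 .
\end{equation}

\begin{lem}\label{lem:pilot}
There is an absolute constant $K_1\ge1$ such that each of the following holds with probability at least $1-e^{-L}$:
\[
\eta nF\le\sqrt L,\qquad\qquad\frac2{\eta n}\le K_1\Big(\frac F{\sqrt L}+\frac Ln\Big).
\]
\end{lem}

The complete test, in Figure~\ref{fig:test}, alternates pilots and walks over epochs of growing length. Its only input is $\alpha$.

\begin{figure}[ht]
\begin{algorithmic}[1]
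\FOR{$k=1,2,\ldots$}
\STATE Set $L_k=\lceil\ln(4(k+1)^2/\alpha)\rceil$ and $n_k=2^{11+k}L_k$.
\STATE Compute $\eta$ from the next $n_k$ samples by \eqref{eq:pilot}, with $p=2^k$ and $L=L_k$.
\STATE Restart \eqref{eq:walk} and run it on the following $n_k$ samples.
\STATE As soon as $T_t>45L_k$, reject $H_0$ and stop.
\ENDFOR
\end{algorithmic}
\caption{The sequential test.}\label{fig:test}
\end{figure}

\subsection{A Benchmark Sample Size}

For $\delta\ne0$ and $L\ge1$, define $n^*(L)>0$ and $\kappa>0$ by
\begin{equation}\label{eq:nstar}
\delta^\top\Big(\Sigma+\Big(\frac F{\sqrt L}+\frac L{n^*(L)}\Big)I\Big)^{-1}\delta=\frac L{n^*(L)},
\qquad\qquad
\delta^\top(\Sigma+\kappa I)^{-1}\delta=\kappa .
\end{equation}
Theorem~\ref{thm:instance} will show that even a test designed for the true $(P,Q)$ needs order $L/\kappa$ samples at level $e^{-L}$. The equation for $n^*(L)$ differs only by the extra ridge $F/\sqrt L$, which is what we pay for not knowing the alternative.

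\begin{proposition}\label{prop:nstar}
Both equations have unique solutions. The function $n^*(L)$ is nondecreasing, $n^*(L)/L$ is nonincreasing, and
\[
\frac L{\|\delta\|}\le n^*(L)\le\min\left\{\frac{F\sqrt L}{\|\delta\|^2}+\Big(\frac{\delta^\top\Sigma\delta}{\|\delta\|^4}+\frac1{\|\delta\|}\Big)L,\quad\frac L\kappa+\frac{F\sqrt L}{\kappa^2}\right\}.
\]
\end{proposition}

\subsection{Power and Stopping Time}

\begin{thm}\label{thm:main}
For every $\alpha\in(0,1)$, the test of Figure~\ref{fig:test} has level $\alpha$, takes $O(d)$ operations per sample, and stores $O(d)$ numbers. Under every alternative, with $\ell$ as in \eqref{eq:ell},
\[
\E\tau\le Kn^*(\ell),\qquad\qquad
\PP\big(\tau>3^jKn^*(\ell)\big)\le(\alpha/4)^{j+1}\quad(j=0,1,\ldots),
\]
where $K$ is an absolute constant. In particular, \eqref{eq:ours} holds.
\end{thm}

\subsection{Discussion}

Since $2F\sqrt\ell/\|\delta\|^2\le F^2/\|\delta\|^4+\ell$, the bound \eqref{eq:ours} never exceeds a constant times \eqref{eq:BR}. It replaces the term $\ell F^2/\|\delta\|^4$, which dominates \eqref{eq:BR} for weak signals, by its square root.

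Since $F^2\le\|\Sigma\|_\op\tr\Sigma$, the bound also never exceeds a constant times $(\tr\Sigma+\|\Sigma\|_\op\ell)/\|\delta\|^2+\ell/\|\delta\|$. This is the guarantee that a confidence sphere with the ideal Bernstein radius would give. For isotropic $\Sigma$ and fixed $\ell$, the first term of \eqref{eq:ours} is smaller than $\tr\Sigma/\|\delta\|^2$ by a factor of order $\sqrt d$.

These are comparisons of rates. Our constants are large, and we make no claim about performance at moderate sample sizes. One can always run this test beside another, each at level $\alpha/2$, and stop when either rejects.

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for all tests, whatever their computational cost.

\subsection{A Fixed Alternative}

\begin{thm}\label{thm:instance}
Under every alternative $(P,Q)$, every level-$\alpha$ test has $\E\tau\ge\ln(1/\alpha)/(5\kappa)$.
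\end{thm}

Suppose that $\ln(1/\alpha)\ge\max\{F^2/\kappa^2,\ \ln\ln(e^e/\|\delta\|)\}$. Then Proposition~\ref{prop:nstar} gives $n^*(\ell)\le4\ln(1/\alpha)/\kappa$. In this range our test is within an absolute constant of the best level-$\alpha$ test for the given $(P,Q)$.

\subsection{A Fixed Covariance}

For a positive semidefinite matrix $\Lambda$, let $\mathcal P(\Lambda,\eps)$ be the set of alternatives with $\|\delta\|=\eps$ and $\Sigma\preceq\Lambda$. Put
\[
R(\eps,L)=\frac{\|\Lambda\|_F\sqrt L+\|\Lambda\|_\op L}{\eps^2}+\frac L\eps .
\]
By Theorem~\ref{thm:main}, our test has $\E\tau\le KR(\eps,\ell)$ on $\mathcal P(\Lambda,\eps)$, for all $\Lambda$ and $\eps$ at once.

\begin{thm}\label{thm:minimax}
Let $0<\tr\Lambda\le1/4$ and $\alpha\le1/16$. Let $\tau$ be any level-$\alpha$ test, which may depend on $\Lambda$.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1/2]$, $\ \sup_{\mathcal P(\Lambda,\eps)}\E\tau\ge cR(\eps,\ln(1/\alpha))$.
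\item For every $\eps_0\in(0,\|\Lambda\|_\op]$ there is an $\eps\in[\eps_0^2,\eps_0]$ with
\[
\sup_{\mathcal P(\Lambda,\eps)}\E\tau\ge cR\big(\eps,\ \ln(1/\alpha)+\ln\ln(e^e/\eps)\big).
\]
\end{enumerate}
\end{thm}

Thus all three terms are necessary, each with its dependence on $\alpha$. For weak signals the iterated logarithm is necessary too, including under the square root. We do not claim that it is necessary when $\eps>\|\Lambda\|_\op$.

\section{Further Extensions}\label{sec:ext}

\textbf{Every Power at Once.} For $i=0,1,\ldots$, start a copy of the test at time $2^i$ with level $\alpha e^{-2^i}$, and reject when any copy does. These levels sum to less than $\alpha$, and the cost per sample at time $n$ is $O(d\ln n)$. Given $\beta\le1/e$, take the least $i$ with $2^i\ge\ln(1/\beta)$. By Theorem~\ref{thm:main}, copy $i$ rejects by time $2^i+Kn^*(\ell+2^i)$ with probability at least $1-\beta$. By Proposition~\ref{prop:nstar}, the combined test therefore satisfies
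\[
\PP\big(\tau>Kn^*(\ell+\ln(1/\beta))\big)\le\beta\qquad\text{for all }\beta\le1/e .
\]

\noindent\textbf{A Kernel Two-Sample Test.} The proofs for Section~\ref{sec:test} hold unchanged in a separable Hilbert space. Let $\phi$ be the feature map of a kernel bounded by $1/4$, and take $Z_t=\phi(X_t)-\phi(Y_t)$. Then $\|\delta\|$ is the maximum mean discrepancy \cite{Gretton}, $F$ is a Hilbert--Schmidt norm, and Theorem~\ref{thm:main} bounds the stopping time. Without explicit features, step $n$ costs $O(n)$ kernel evaluations.

\medskip
\noindent\textbf{A Kernel Independence Test.} Given two such feature maps $\phi,\psi$, turn each two consecutive observations $(X,Y),(X',Y')$ into $Z=(\phi(X)-\phi(X'))\otimes(\psi(Y)-\psi(Y'))$, using each observation once. Then $\|Z\|\le1$, and $\E Z$ is twice the cross-covariance operator, which vanishes under independence. The same level and stopping time guarantees follow.

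\section{Related Work}

\textbf{Finite-sample sequential tests.} The problem, the computational budget and the use of inner products as increments come from \cite{BR}. Sharper scalar boundaries are in \cite{Howard}, and spreading the error over geometric epochs goes back to \cite{DR}. The closest later test is that of Shekhar and Ramdas \cite{SR}, who also learn a direction by online gradient steps in $O(d)$ time; see also \cite{DW}. Their guarantee needs the average regret of the learner to fall below $\|\delta\|$, which brings in $\tr\Sigma$. Sharp constants as $\alpha\to0$ for a fixed alternative are studied in \cite{AR,WSJ}, and we do not improve on those constants. That limit does not see the first term of \eqref{eq:ours}.

\medskip
\noindent\textbf{Batch tests.} The role of the Frobenius norm is well known \cite{Baraud,CQ,LLM}. The closest result is by Blanchard and Fermanian \cite{BF}. They obtain sample size of order $F\ln(1/\alpha)/\|\delta\|^2$ for Gaussian data, with a matching lower bound at constant $\alpha$. They treat bounded data and unknown covariance under conditions on the sample size, by estimating the operator and Frobenius norms of $\Sigma$. Their test could be repeated over epochs, but this would give neither $O(d)$ memory nor the dependence on $\ell$ and on the direction of $\delta$ in \eqref{eq:ours}. Batch tests with explicit ridge regularization include \cite{HSL}.

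\medskip
\noindent\textbf{Asymptotic methods.} The works \cite{CHL,LFPW,LCH} monitor degenerate U-statistics over time, the last using a martingale form due to Chatterjee and Ramdas \cite{CR}. Their type I error guarantees hold in the limit of a long burn-in period.

\medskip
\noindent\textbf{Techniques.} It is well understood that early-stopped gradient descent acts like ridge regression \cite{YRC}. Localizing the iterates before applying a martingale inequality is standard for clipped gradient methods \cite{GDG}. Our pilot is a block version of the variance estimate of \cite{BR}, in the spirit of \cite{ZGB}. The lower bounds use Wald's change of measure \cite{Wald}, Ingster's mixture method \cite{IS}, and a many-scales argument in the tradition of Farrell \cite{Farrell}, who showed that the iterated logarithm is necessary in one dimension. Theorem~\ref{thm:betting} starts from the observation of \cite{RRLK} that a test supermartingale stays valid when null distributions are spliced together over time. We quantify what this costs in mean testing.

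\section{Conclusion}

For bounded two-sample mean testing, linear time and $O(d)$ memory are enough to reach the minimax stopping time of unrestricted sequential tests, for every covariance spectrum and without knowing it. Reaching that rate requires leaving the class of test supermartingales. Practical constants, and the exact optimal rate within that class, remain open.

\begin{thebibliography}{99}\small
\bibitem{AR} S. Agrawal and A. Ramdas. On stopping times of power-one sequential tests: tight lower and upper bounds. Preprint, 2025.
\bibitem{BR} A. Balsubramani and A. Ramdas. Sequential nonparametric testing with the law of the iterated logarithm. \emph{UAI}, 2016. arXiv:1506.03486.
\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 2002.
\bibitem{BF} G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.
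\bibitem{CHL} L. Cai, Q. Hu and W. Li. Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692.
\bibitem{CR} A. Chatterjee and A. Ramdas. A martingale kernel two-sample test. 2026.
\bibitem{CQ} S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.}, 2010.
\bibitem{CWR} B. Chugg, H. Wang and A. Ramdas. Time-uniform confidence spheres for means of random vectors. Preprint, 2023.
\bibitem{DR} D. A. Darling and H. Robbins. Iterated logarithm inequalities. \emph{PNAS}, 1967.
\bibitem{DW} A. Durand and O. Wintenberger. Power comparison of sequential testing by betting procedures. arXiv:2504.00593.
\bibitem{Farrell} R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. \emph{Ann. Math. Statist.}, 1964.
\bibitem{Freedman} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
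\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}, 2000.
\bibitem{GDG} E. Gorbunov, M. Danilova and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. \emph{NeurIPS}, 2020.
\bibitem{Gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf and A. Smola. A kernel two-sample test. \emph{JMLR}, 2012.
\bibitem{HSL} O. Hagrass, B. Sriperumbudur and B. Li. Spectral regularized kernel two-sample tests. \emph{Ann. Statist.}, 2024.
\bibitem{Howard} S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 2021.
\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. arXiv:0912.2423.
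\bibitem{LCH} W. Li, L. Cai and Q. Hu. Martingalized U-statistics-based sequential inference: a blessing of degeneracy. arXiv:2611.00753.
\bibitem{LFPW} J. Liu, L. Feng, L. Peng and Z. Wang. Boot-AVT: asymptotically anytime-valid testing with degenerate U-statistics via bootstrap. arXiv:2610.28931.
\bibitem{MR} D. Martinez-Taboada and A. Ramdas. Empirical Bernstein in smooth Banach spaces. Preprint, 2024.
\bibitem{RRLK} A. Ramdas, J. Ruf, M. Larsson and W. Koolen. Testing exchangeability: fork-convexity, supermartingales and e-processes. \emph{Int. J. Approx. Reason.}, 2022.
\bibitem{SR} S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inf. Theory}, 2024. arXiv:2112.09162.
\bibitem{Wald} A. Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 1945.
\bibitem{WSJ} I. Waudby-Smith, R. Sandoval and M. Jordan. Universal log-optimality for general classes of e-processes and sequential hypothesis tests. arXiv:2504.02818.
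\bibitem{WH} B. Widrow and M. Hoff. Adaptive switching circuits. \emph{IRE WESCON Convention Record}, 1960.
\bibitem{YRC} Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. \emph{Constr. Approx.}, 2007.
\bibitem{ZGB} W. Zaremba, A. Gretton and M. Blaschko. B-test: a non-parametric, low variance kernel two-sample test. \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Fix the horizon $m$. For $0\le t\le m$ define
\[
B_t=\eta\sum_{j=0}^{m-t-1}(I-\eta M)^j,\qquad A_t=MB_t=I-(I-\eta M)^{m-t},\qquad u_t=B_t\delta,\qquad b_t=\delta^\top B_t\delta .
\]
The matrices are polynomials in $M$, so they commute. Since $0\preceq M\preceq I$ and $\eta\le1$,
\begin{equation}\label{eq:AB}
0\preceq A_t\preceq A_{t-1}\preceq I,\qquad0\preceq B_t\preceq\eta mI,\qquad B_{t-1}-B_t=\eta(I-A_t).
\end{equation}
Also $B_m=0$ and $G_m=\sum_{t=1}^mb_t$. Because $\delta\delta^\top\preceq M$,
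\begin{equation}\label{eq:uMu}
b_t^2\le u_t^\top Mu_t=\delta^\top B_tA_t\delta\le b_t .
\end{equation}
Hence $G_{m+1}-G_m=b_0\in[0,1]$. Clearly $G_1=0$.

The sequence $b_m,b_{m-1},\ldots,b_1$ starts at zero and has nonnegative, nonincreasing increments. By concavity, its average is at least half its last term:
\begin{equation}\label{eq:concave}
G_m\ge mb_1/2\ge mb_t/2\qquad(1\le t\le m).
\end{equation}
For $\lambda\in[0,1]$ and $i\ge1$, the inequality $(1-\eta\lambda)^i\le1/(1+i\eta\lambda)$ gives $\eta\sum_{j<i}(1-\eta\lambda)^j\ge(\lambda+1/(\eta i))^{-1}$, with equality at $\lambda=0$. Take $i=m-1\ge m/2$ and put $\rho=\delta^\top(\Sigma+\frac2{\eta m}I)^{-1}\delta$. By the Sherman--Morrison formula,
\[
b_1\ge\delta^\top\Big(M+\frac2{\eta m}I\Big)^{-1}\delta=\frac\rho{1+\rho}\ge\frac12\min\{1,\rho\}.
\]
Together with \eqref{eq:concave}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:walk}}

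Keep the notation of Appendix~\ref{app:drift}. Write $G=G_m$, let $\E_t$ denote expectation given $Z_1,\ldots,Z_{t-1}$, and put $v_t=\E_tx_t^2=w_{t-1}^\top Mw_{t-1}$. Clipping satisfies
\begin{equation}\label{eq:clip}
|h_t|\le|x_t|,\qquad|x_t-h_t|\le x_t^2/4,\qquad0\le1-h_t\le2 .
\end{equation}
We use the following form of Freedman's inequality \cite{Freedman}. Let $\theta>0$, and let $(\xi_t)$ be adapted with $\theta|\xi_t|\le1$. Then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:freedman}
\sum_{s\le t}\xi_s\le\sum_{s\le t}\big(\E_s\xi_s+\theta\,\E_s\xi_s^2\big)+L/\theta\qquad\text{for all }t.
\end{equation}
Indeed, $e^u\le1+u+u^2$ for $|u|\le1$. So $\exp\sum_{s\le t}(\theta\xi_s-\theta\E_s\xi_s-\theta^2\E_s\xi_s^2)$ is a supermartingale, and Ville's inequality applies.

\medskip
\noindent\textbf{Part (i).} We track the potential $\Phi_t=\eta^{-1}w_t^\top A_tw_t\ge0$, which gives little weight to directions of low variance. Define
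\[
y_t=\ip{A_tw_{t-1}}{Z_t},\qquad a_t=\E_t[x_ty_t]=w_{t-1}^\top MA_tw_{t-1},\qquad r_t=\eta\tr(A_tM).
\]
By \eqref{eq:AB}, $A_t-A_{t-1}=-\eta M(I-A_t)$. Expanding the update of $w_t$ and using $(1-h_t)^2\le4$ gives
\begin{equation}\label{eq:Phi}
\Phi_t-\Phi_{t-1}\le-v_t+a_t+\xi_t,\qquad\xi_t:=2(1-h_t)y_t+4\eta Z_t^\top A_tZ_t .
\end{equation}
Since $M=\Sigma+\delta\delta^\top$ and $\|\delta\|\le1$,
\[
r_t=\eta\|B_t^{1/2}M\|_F^2\le2\eta\|B_t^{1/2}\Sigma\|_F^2+2\eta\|B_t^{1/2}\delta\delta^\top\|_F^2\le2\eta^2mF^2+2\eta b_t .
\]
The hypothesis $\eta mF\le\sqrt L$ then yields
\begin{equation}\label{eq:rsum}
\sum_{t=1}^mr_t\le2L+2\eta G .
\end{equation}

Let $\nu$ be the first $t\le m$ with $\Phi_t>1/(16\eta)$, and let $\nu=m$ if there is none. The event $\{t\le\nu\}$ is determined by $Z_1,\ldots,Z_{t-1}$. On it, $A_t^2\preceq A_{t-1}$ gives
\[
\|A_tw_{t-1}\|^2\le\eta\Phi_{t-1}\le1/16,
\]
so $|y_t|\le1/4$ and $|\xi_t|\le2$. We bound two conditional moments of $\xi_t$ on this event.

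For the mean, we have
\[
2\E_ty_t=2\ip{B_t^{1/2}Mw_{t-1}}{B_t^{1/2}\delta}\le a_t+b_t,
\]
and \eqref{eq:clip} gives $\E_t[h_ty_t]\ge a_t-v_t/16$. Therefore
\[
\E_t\xi_t\le b_t-a_t+v_t/8+4r_t .
\]
For the second moment, $\E_ty_t^2=w_{t-1}^\top A_tMA_tw_{t-1}\le v_t$ and $\E_t[h_t^2y_t^2]\le v_t/16$. By the triangle inequality in $L^2$, $\E_t[(2(1-h_t)y_t)^2]\le25v_t/4$. Since $0\le Z_t^\top A_tZ_t\le1$, we also have $\E_t[(4\eta Z_t^\top A_tZ_t)^2]\le16\eta r_t$. The inequality $(a+b)^2\le\frac54a^2+5b^2$ now gives
\[
\E_t\xi_t^2\le\tfrac{125}{16}v_t+80\eta r_t\le8v_t+r_t .
\]

Apply \eqref{eq:freedman} to $\xi_t\mathbf 1\{t\le\nu\}$ with $\theta=1/64$, and sum \eqref{eq:Phi} up to $\nu$. The terms $a_t$ cancel. Using \eqref{eq:rsum}, with probability at least $1-e^{-L}$,
\[
\Phi_\nu+\tfrac34V_\nu\le G+5(2L+2\eta G)+64L\le\tfrac98G+74L .
\]
The right side is at most $638L$, while $1/(16\eta)\ge1024L$. So on this event $\Phi_\nu\le1/(16\eta)$, which forces $\nu=m$. The same display then gives $V_m\le\frac32G+100L$.

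\medskip
\noindent\textbf{Part (ii).} Here $G=0$ and $\E_tx_t=0$. By \eqref{eq:clip}, $\E_th_t\le v_t/4$ and $\E_th_t^2\le v_t$. Apply \eqref{eq:freedman} to $h_t$ with $\theta=1/10$. With probability at least $1-e^{-L}$, $T_t\le0.35V_m+10L$ for all $t\le m$. On the event of part (i), this is at most $45L$.

\medskip
\noindent\textbf{Part (iii).} Let $z_t=\ip{u_t}{Z_t}$. Then $\E_tz_t=b_t$, and $\E_tz_t^2\le b_t$ by \eqref{eq:uMu}. By \eqref{eq:AB} and \eqref{eq:concave}, for $1\le t\le m$,
\[
\|u_t\|^2\le\eta mb_t\le2\eta G\le1/9,
\]
so $|z_t|\le1/3$. The linear potential $\Psi_t=\eta^{-1}\ip{w_t}{u_t}$ vanishes at $t=0$ and at $t=m$. Since $u_t-u_{t-1}=-\eta(\delta-Mu_t)$,
\[
\Psi_t-\Psi_{t-1}=(1-h_t)z_t-\E_t[x_t(1-z_t)].
\]
Add $h_t$ to both sides and sum over $t$:
\[
T_m=\sum_{t=1}^m\big(\zeta_t-\E_t[x_t(1-z_t)]\big),\qquad\zeta_t:=h_t(1-z_t)+z_t .
\]
By \eqref{eq:clip} and $|z_t|\le1/3$,
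\[
\E_t\zeta_t-\E_t[x_t(1-z_t)]\ge b_t-v_t/3,\qquad\E_t\zeta_t^2\le4v_t+2b_t,\qquad|\zeta_t|\le2 .
\]
Apply \eqref{eq:freedman} to $-\zeta_t$ with $\theta=1/32$. With probability at least $1-e^{-L}$,
\[
T_m\ge G-\frac{V_m}3-\frac{4V_m+2G}{32}-32L=\frac{15}{16}G-\frac{11}{24}V_m-32L .
\]
On the event of part (i), this is at least $G/4-78L$. \qed

\section{Proof of Lemma~\ref{lem:pilot}}

Each $S_j$ is a sum of $p$ independent copies of the symmetric vector $D=(Z_2-Z_1)/2$, which has $\|D\|\le1$ and covariance $\Gamma=\Sigma/2$. Put
\[
g=\|\Gamma\|_F,\qquad s=pg,\qquad H=\ip{S_1}{S_2},\qquad W=|H|^{1/2}.
\]
Then $\E H^2=s^2$ and $nF/\sqrt L=2^{12}\sqrt L\,s$, and $\bar W$ is an average of $J$ independent copies of $W$.

\medskip
\noindent\textbf{The first inequality.} We need $1/\eta\ge2^{12}\sqrt L\,s$. This always holds if $s\le1$, so let $s>1$. For i.i.d.\ symmetric vectors or scalars $U_i$, expanding the fourth power gives
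\[
\E\Big\|\sum_{i\le p}U_i\Big\|^4\le p\,\E\|U_1\|^4+3p^2(\E\|U_1\|^2)^2 .
\]
Let $D,D'$ be independent copies, also independent of $S_1$. We have $\E\ip D{D'}^4\le\E\ip D{D'}^2=\E D^\top\Gamma D=g^2$. Since $D^\top\Gamma D\le g$, also $\E(D^\top\Gamma D)^2\le g^3$. Apply the last display first to $S_2$ given $S_1$, and then twice to $S_1$:
\begin{align*}
\E H^4&\le p\,\E\ip{S_1}D^4+3p^2\,\E\|\Gamma^{1/2}S_1\|^4\\
&\le p(pg^2+3p^2g^3)+3p^2(pg^3+3p^2g^4)=s^2+6s^3+9s^4\le16s^4 .
\end{align*}
H\"older's inequality gives $\E H^2\le(\E W)^{4/7}(\E H^4)^{3/7}$, so $\E W\ge\sqrt s/8$. Also $\E W^2\le s$.

For nonnegative variables, the Chernoff bound with $e^{-u}\le1-u+u^2/2$ gives $\PP(\bar W\le\E W-a)\le\exp(-Ja^2/(2\E W^2))$. Take $a=\sqrt s/16$. With probability at least $1-e^{-J/512}=1-e^{-L}$ we get $s\le2^8\bar W^2$, and then $1/\eta\ge2^{12}\sqrt L\,s$.

\medskip
\noindent\textbf{The second inequality.} We use Theorem 3.3 of \cite{GLZ}, with its operator-norm parameter bounded by its variance parameter. Let $D_i,D'_j$ ($i,j\le p$) be i.i.d. Let $f$ be a symmetric kernel with $|f|\le1$, and with $\E f(D,y)=0$ and $p\,\E f(D,y)^2\le b^2$ for all $y$. Put $s^2=p^2\E f(D,D')^2$. Then for all $x>0$,
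\[
\PP\Big(\Big|\sum_{i,j}f(D_i,D'_j)\Big|\ge x\Big)\le K\exp\Big(-\frac1K\min\Big\{\frac{x^2}{s^2},\ \frac xs,\ \Big(\frac xb\Big)^{2/3},\ x^{1/2}\Big\}\Big).
\]
For the inner product on the unit ball we may take $b^2=s$. Setting $x=(1+s)r^2$ gives $\PP(W\ge r\sqrt{1+s})\le Ke^{-r/K}$ for $r\ge1$. (If $s=0$, then $W=0$.) Hence $\E\exp(W/(K'\sqrt{1+s}))\le e$ for an absolute constant $K'$.

By Markov's inequality, $\bar W\le2K'\sqrt{1+s}$ with probability at least $1-e^{-J}$. On that event $1/\eta\le K(L+\sqrt L\,s)\le K(L+nF/\sqrt L)$, which is the claim. \qed

\section{Proof of Proposition~\ref{prop:nstar}}

For $\gamma\ge0$, the map $\rho\mapsto\delta^\top(\Sigma+(\gamma+\rho)I)^{-1}\delta$ is continuous, positive and decreasing on $(0,\infty)$. It therefore has a unique fixed point, which is nonincreasing in $\gamma$. The fixed point is $\kappa$ for $\gamma=0$ and $L/n^*(L)$ for $\gamma=F/\sqrt L$. So $n^*(L)/L$ is nonincreasing. The map is at most $\|\delta\|^2/\rho$, so $n^*(L)\ge L/\|\delta\|$.

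Next, $n\ge n^*(L)$ if and only if
\[
\delta^\top\Big(\frac Ln\Sigma+\Big(\frac{F\sqrt L}n+\frac{L^2}{n^2}\Big)I\Big)^{-1}\delta\ge1 .
\]
The left side decreases in $L$, so $n^*$ is nondecreasing. For positive definite $C$ we have $\delta^\top C^{-1}\delta\ge\|\delta\|^4/\delta^\top C\delta$. So the display holds when $n\ge a+b^2/n$, where $a=F\sqrt L/\|\delta\|^2+L\,\delta^\top\Sigma\delta/\|\delta\|^4$ and $b=L/\|\delta\|$. The choice $n=a+b$ gives the first upper bound.

For the second, let $q=1+F/(\kappa\sqrt L)$ and $n=qL/\kappa$. Then $\Sigma+(F/\sqrt L+L/n)I\preceq q(\Sigma+\kappa I)$. Hence $\delta^\top(\Sigma+(F/\sqrt L+L/n)I)^{-1}\delta\ge\kappa/q=L/n$, and so $n\ge n^*(L)$. \qed

\section{Proof of Theorem~\ref{thm:main}}

The pilot stores two block sums and the walk stores $w_t$. Both need only $O(1)$ further scalars and $O(d)$ operations per sample.

For the analysis, imagine that all epochs are run to the end. They use disjoint samples, so their outcomes are independent. Within an epoch we condition on the pilot, which fixes $\eta\le1/(2^{14}L_k)$.

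\medskip
\noindent\textbf{Type I error.} By Lemma~\ref{lem:pilot} and Theorem~\ref{thm:walk}(ii) with $m=n_k$, epoch $k$ rejects with probability at most $3e^{-L_k}\le\alpha/(k+1)^2$. The sum over $k\ge1$ is less than $\alpha$.

\medskip
\noindent\textbf{Type II error in one epoch.} Call epoch $k$ \emph{long} if $n_k\ge2000K_1n^*(L_k)$. Consider a long epoch in which both conclusions of Lemma~\ref{lem:pilot} hold, and drop the index $k$. Since $n\ge n^*(L)$ and $K_1\ge1$, definition \eqref{eq:nstar} gives
\[
\delta^\top\Big(\Sigma+\frac2{\eta n}I\Big)^{-1}\delta\ge\frac L{K_1n^*(L)} .
\]
The right side is at most $1$ by Proposition~\ref{prop:nstar}. So Lemma~\ref{lem:drift} gives $G_n\ge nL/(4K_1n^*(L))\ge500L$.

Let $m\le n$ be the first index with $G_m\ge500L$. It is determined by the pilot and the distribution, and $G_m\le501L$ by Lemma~\ref{lem:drift}. By Theorem~\ref{thm:walk}(iii), $T_m\ge47L$ with conditional probability at least $1-2e^{-L}$. A long epoch therefore fails to reject with probability at most $4e^{-L_k}\le\alpha/4$.

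\medskip
\noindent\textbf{Early stopping.} Epoch $k$ is long exactly when $2^{11+k}\ge2000K_1n^*(L_k)/L_k$. By Proposition~\ref{prop:nstar}, the ratio $n^*(L_k)/L_k$ is nonincreasing in $k$. It is at most $3/\|\delta\|^2$, because $F\le\tr\Sigma\le1$. So the long epochs are those with $k\ge k_0$, for some $k_0\le K\ln(e^e/\|\delta\|)$. It follows that $L_{k_0}\le K\ell$.

Since $L_k\ge3$ and $L_k\le L_{k+1}\le L_k+1$, we have $2n_k\le n_{k+1}\le3n_k$. If $k_0=1$, then $n_{k_0}\le K\ell\le Kn^*(\ell)$. Otherwise epoch $k_0-1$ is not long, and the two monotonicity properties of $n^*$ give
\[
n_{k_0}\le3n_{k_0-1}\le6000K_1n^*(L_{k_0-1})\le Kn^*(\ell).
\]
Epoch $k$ ends by time $4n_k$. With $N=4n_{k_0}$, independence gives $\PP(\tau>3^jN)\le(\alpha/4)^{j+1}$. Finally,
\[
\E\tau\le N+\sum_{j\ge0}3^{j+1}N\,4^{-(j+1)}=4N\le Kn^*(\ell).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:instance}}

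We construct a null close to $(P,Q)$. Let $w=(\Sigma+4\kappa I)^{-1}\delta$. Then
\[
w^\top\Sigma w+4\kappa\|w\|^2=\delta^\top(\Sigma+4\kappa I)^{-1}\delta\le\kappa,
\]
so $\|w\|\le1/2$ and $w^\top\Sigma w\le\kappa$. Define probability measures
\[
dP'=(1-\ip w{x-\mu_1})\,dP,\qquad dQ'=(1+\ip w{y-\mu_2})\,dQ .
\]
Both densities lie in $[1/2,3/2]$. The means of $P'$ and $Q'$ differ by $\delta-\Sigma w=4\kappa w$.

Let $a=4\kappa\|w\|\le2\kappa$ and $u=w/(2\|w\|)$, and write $\Delta_x$ for the point mass at $x$. Then
\[
P''=\frac{P'+a\Delta_{-u}}{1+a},\qquad Q''=\frac{Q'+a\Delta_u}{1+a}
\]
are supported in the ball of radius $1/2$ and have equal means. Using $-\ln(1-z)\le z+z^2$ for $|z|\le1/2$,
\[
\KL(P\|P'')+\KL(Q\|Q'')\le2\ln(1+a)+w^\top(\Sigma_1+\Sigma_2)w\le5\kappa .
\]
Suppose that $\E\tau<\infty$ under $(P,Q)$. By Wald's identity, the relative entropy between the two laws of the data up to $\tau$ is at most $5\kappa\,\E\tau$. The event $\{\tau<\infty\}$ has probability $1$ under $(P,Q)$ and at most $\alpha$ under $(P'',Q'')$. By data processing, that relative entropy is at least $\ln(1/\alpha)$. \qed

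\section{Proof of Theorem~\ref{thm:minimax}}

Work in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $f=\|\Lambda\|_F$. Take $Y=0$. Let $X$ have independent coordinates $\pm\sqrt{\lambda_i}$ with means $\sqrt{\lambda_i}\,\theta_i\sigma_i$, where $\theta_i\in[0,1]$ and $\sigma_i=\pm1$. Then $\|X\|\le1/2$, $\Sigma\preceq\Lambda$ and $\|\delta\|^2=\sum_i\lambda_i\theta_i^2$.

Let $\PP_0$ be the null law with $\theta=0$, and let $\bar\PP$ be the mixture over uniform $\sigma$. On $n$ samples,
\[
\E_0\Big(\frac{d\bar\PP}{d\PP_0}\Big)^2\le\prod_i\frac{(1+\theta_i^2)^n+(1-\theta_i^2)^n}2\le\prod_i\cosh(n\theta_i^2).
\]
We use two families with $\|\delta\|=\eps$, each with an associated sample size $N(\eps,x)$.
\begin{itemize}
\item If $\eps^2\lambda_1\le f^2$, take $\theta_i^2=\eps^2\lambda_i/f^2$, and let $N(\eps,x)=f\sqrt x/\eps^2$.
\item If $\eps^2\le\lambda_1$, take $\theta_1^2=\eps^2/\lambda_1$ and all other $\theta_i=0$, and let $N(\eps,x)=\lambda_1x/\eps^2$.
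\end{itemize}
For $n\le N(\eps,x)$ the second moment is at most $e^x$. This follows from $\cosh z\le e^{z^2/2}$ in the first family and from $\cosh z\le e^z$ in the second. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\bar\PP(\tau\in I)\le\sqrt{e^x\,\PP_0(\tau\in I)}\qquad\text{for every }I\subseteq[0,N(\eps,x)].
\end{equation}

\noindent\textbf{Part (i).} Let $L=\ln(1/\alpha)$. A constant $X$ of norm $\eps$ has $\kappa=\eps$, so Theorem~\ref{thm:instance} gives the lower bound $L/(5\eps)$.

For each available family, \eqref{eq:cs} with $x=L/2$ gives $\bar\PP(\tau\le N(\eps,L/2))\le\alpha^{1/4}\le1/2$. So some member has $\E\tau\ge N(\eps,L/2)/2$. If the first family is unavailable, then $f<\eps$ and $f\sqrt L/\eps^2\le L/\eps$. If the second is unavailable, then $\lambda_1L/\eps^2\le L/\eps$. In every case the supremum is at least a constant times each of the three terms of $R(\eps,L)$.

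\medskip
\noindent\textbf{Part (ii).} Let $g=\ln(1/\eps_0)$. If $g$ is below an absolute constant, part (i) at $\eps_0$ suffices. Otherwise put $x=\frac12\ln g$ and $J=\lceil\sqrt g\rceil$. We may assume that $x>1$, $J\ln x\le2g$ and $\ln(e+2g)\le4x$.

For $\eps\le\eps_0\le\lambda_1$ both families are available. Choose the one with the larger $N(\eps,x)$, a choice that does not depend on $\eps$. Since $x/\eps\le\lambda_1x/\eps^2$, it has $N(\eps,x)\ge R(\eps,x)/3$.

The scales $\eps_j=\eps_0x^{-j/2}$, for $1\le j\le J$, lie in $[\eps_0^2,\eps_0]$. The intervals $I_j=(N(\eps_j,1),N(\eps_j,x)]$ are disjoint, because $N(\eps_j,x)\le xN(\eps_j,1)=N(\eps_{j+1},1)$. All scales share the same $\PP_0$, so some $j$ has $\PP_0(\tau\in I_j)\le\alpha/J$. For the mixture at that scale, two applications of \eqref{eq:cs} give
\[
\bar\PP\big(\tau\le N(\eps_j,x)\big)\le\sqrt{e\alpha}+\sqrt{e^x\alpha/J}\le\frac{\sqrt e+1}4<\frac23 .
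\]
Hence $\sup_{\mathcal P(\Lambda,\eps_j)}\E\tau\ge R(\eps_j,x)/9$. We have $\ln\ln(e^e/\eps_j)\le4x$, and $R(\eps_j,\cdot)$ is increasing and subadditive. Combining this bound with part (i) at $\eps_j$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:betting}}

Throughout, $Y_t=0$. Let $\bar\PP$ be the mixture of the alternatives $H_1(\eps,\sigma)$ over uniform $\sigma$, and let $\mathcal C=\{\pm1/(2\sqrt d)\}^d$. Given a history in $\mathcal C^t$, let $\pi_t$ be the conditional law of $X_{t+1}$ under $\bar\PP$. Let $m_t$ be its mean, and put $a_t=2\|m_t\|$.

\medskip
\noindent\textbf{A process with conditional mean zero.} Define a law $\PP_0$ as follows. While all past observations lie in $\mathcal C$, draw $X_{t+1}$ from
\[
\frac{\pi_t+a_t\Delta_{-m_t/a_t}}{1+a_t},
\]
or from $\pi_t$ if $a_t=0$. After an observation outside $\mathcal C$, output $0$ forever. Every conditional law has mean zero and finite support in the ball of radius $1/2$. Every path in $\mathcal C^n$ satisfies
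\begin{equation}\label{eq:path}
\PP_0(\text{path})\ge\bar\PP(\text{path})\exp\Big(-\sum_{t<n}a_t\Big).
\end{equation}

A conditionally valid test has $\PP_0(\tau<\infty)\le\alpha$ by definition. We claim that a betting test does too. Fix a history $x_1,\ldots,x_t$ in the ball and a finitely supported law $q$ on the ball with mean zero. For $\rho\in(0,1)$, the law $(1-\rho)q+\rho\,\mathrm{Unif}\{\pm x_1,\ldots,\pm x_t\}$ has mean zero, and i.i.d.\ sampling from it gives the history positive probability. The supermartingale property and nonnegativity therefore give
\[
(1-\rho)\int\mathcal K_{t+1}(x_1,\ldots,x_t,x)\,dq(x)\le\mathcal K_t(x_1,\ldots,x_t).
\]
(For $t=0$, sample from $q$ itself.) Letting $\rho\to0$ shows that $(\mathcal K_t)$ is a supermartingale under $\PP_0$. Ville's inequality proves the claim.

\medskip
\noindent\textbf{The correction is small.} Let $\hat\sigma_{i,t}$ be the posterior mean of $\sigma_i$ after $t$ samples. The $i$th coordinate of $m_t$ is $\eps\hat\sigma_{i,t}/\sqrt d$. The mutual information between $\sigma_i$ and these samples is at most $t\,\KL(\mathrm{Ber}(\frac12+\eps)\|\mathrm{Ber}(\frac12))\le4t\eps^2$. By Pinsker's inequality it is at least $\frac12\bar\E\hat\sigma_{i,t}^2$. Hence $\bar\E\|m_t\|^2\le8t\eps^4$, and
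\[
\bar\E\sum_{t<n}a_t\le2\sqrt8\,\eps^2\cdot\tfrac23n^{3/2}\le4\eps^2n^{3/2}.
\]

\noindent\textbf{The stopping time.} We may assume that $\bar\E\tau<\infty$. Let $n=\lfloor2\bar\E\tau\rfloor$, so that $\bar\PP(\tau\le n)\ge1/2$ by Markov's inequality. By \eqref{eq:path} and Jensen's inequality conditionally on $\{\tau\le n\}$,
\[
\alpha\ge\PP_0(\tau\le n)\ge\bar\E\Big[\mathbf 1\{\tau\le n\}\,e^{-\sum_{t<n}a_t}\Big]\ge\tfrac12\exp\big(-8\eps^2n^{3/2}\big).
\]
Thus $n\ge\frac14(\ln\frac1{2\alpha})^{2/3}\eps^{-4/3}$. The theorem follows from $\max_\sigma\E_{H_1(\eps,\sigma)}\tau\ge\bar\E\tau\ge n/2$. \qed

\end{document}
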